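\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Tail Latency near Full Load in Large-scale Storage Systems: An Integral Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which latency distributions a cloud storage system can guarantee at all loads $\lambda<1$, if it may store only $d$ times the size of its data. Requests are Poisson and files are equally popular. Chunk reads have iid durations, cannot be interrupted, and serve one request each. For service times with an exponential moment, every $d>1$ and every nondecreasing $\varphi$, we prove that a guarantee $\PP(\text{latency}>t)\le Ce^{-\varphi(t)}$, with $C$ independent of the load, is attainable if and only if $\int_1^\infty\varphi(t)t^{-2}dt<\infty$. Thus any positive storage overhead suffices for the tail $e^{-t/\log^2t}$, and no fixed overhead suffices for $e^{-t/\log t}$. The best guarantee of the form $2e^{-t/b}$ has $b=\Theta(\log\log\frac1{1-\lambda})$. The lower bounds hold for all codes, including codes across files, all placements and all causal schedulers. The matching scheme is split-and-replicate with unequal replication, and its analysis is non-asymptotic. It needs $L\ge1/(1-\lambda)$ servers, with $L$ a multiple of the number of chunks per file, and order $L\log L$ files. For heavy-tailed service times with finite variance and a subexponential residual law, the same test decides whether the large-system latency tail can be kept within a load-independent factor of the residual tail.
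\end{abstract}

\begin{IEEEkeywords}
Cloud Storage Systems, Tail Latency, Erasure Codes, Heavy Traffic
\end{IEEEkeywords}

\section{Introduction}

A data center can keep its read latency low by leaving servers partly idle. It can also store redundant chunks, which let requests avoid congested servers. Ghosh and Ramchandran \cite{gr} study the second option at network scale, for split-and-replicate and for MDS coded storage. They single out redundancy factors between $1$ and $2$ as the practical range, and leave general service times in that range open. This paper asks how far spare storage can replace spare service capacity. With the redundancy fixed, which latency guarantees survive as the load $\lambda$ tends to one?

A rough calculation suggests the answer. Take unsplit files with two copies each and exponential service of rate one. Near full load, a server sees requests that it could serve at rate about $2$. If $R$ of them are waiting, it runs out of work with probability about $2^{-R}$ or more. To be idle only a fraction $1-\lambda$ of the time, it needs a \emph{reserve} of order $\log\frac1{1-\lambda}$ waiting requests. When all files are stored alike, this makes the latency logarithmic.

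However, a waiting request for a file with $D$ copies lies in the reserves of $D$ servers. Suppose a fraction $s/D$ of the files have $D$ copies, and their requests wait for a time $t$. This costs $s$ in redundancy and gives each server a reserve of about $st$, while delaying very few requests if $D$ is large. Now suppose that only a fraction $e^{-\varphi(t)}$ of the requests may take longer than $t$. The faster requests must then keep the servers busy for all but about that fraction of the time, so they must form a reserve of order $\varphi(t)$. This suggests a storage cost of $\varphi(t)/t$ for each doubling of $t$, and hence the condition
\begin{equation}\label{eq:test}
\int_1^\infty\frac{\varphi(t)}{t^2}\,dt<\infty .
\end{equation}
We prove that (\ref{eq:test}) is necessary and sufficient when the service time has an exponential moment.

\subsection{Related Work and Our Contribution}

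Network-scale comparisons of coding and replication \cite{lrs,gr} build on the power of $d$ choices \cite{mitz} and on batch sampling \cite{ysk}. At a fixed load, queue-length tails under general service are analyzed in \cite{blp}, subject to an independence ansatz. Tail bounds for probabilistic scheduling of coded reads are given in \cite{aafl}. Hellemans and Van Houdt \cite{hvh} show, for exponential service, that the mean delay of least-loaded policies grows like $\log\frac1{1-\lambda}$. When the number of choices varies between jobs, their limit depends only on its mean.

Three results on flexible servers are closest to ours. Tsitsiklis and Xu \cite{tx} obtain vanishing delay at a fixed load with a diverging replication factor. Cardinaels, Borst and van Leeuwaarden \cite{cbl} show that fully replicating a small fraction of the jobs pools a fixed number of servers in heavy traffic. Spencer, Sudan and Xu \cite{ssx} remove the logarithm from the mean delay of an admission control problem by revealing future arrivals. Here the redundancy is bounded, the number of servers is arbitrary, the scheduler is causal, and the object is the whole latency distribution. Our contributions are as follows.

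\begin{itemize}
\item For service times with finite variance, we prove an integral inequality obeyed by the latency tail of every storage system in the model below (Theorem~\ref{thm:conv}).
\item For service times with an exponential moment and any redundancy $d>1$, we construct a split-and-replicate system with a non-asymptotic tail bound at every load (Theorem~\ref{thm:ach}). For such service times the two theorems give the test (\ref{eq:test}) and a tight $\log\log$ law for exponential tails (Corollaries~\ref{cor:test} and~\ref{cor:loglog}).
\item We extend the test, in the large system limit, to service times with finite variance and a subexponential residual law (Theorem~\ref{thm:heavy}).
\end{itemize}

Several ingredients have precedents. Irregular degree distributions come from erasure coding \cite{lmss}, although for static random matchings nearly equal degrees are optimal \cite{dr}. Serving the least replicated requests first is studied in \cite{ghhr}. Passing overflow through a hierarchy is used in hashing \cite{bk}, and we use service slots filled with dummy work as in \cite{ssx}. The integral in (\ref{eq:test}) is the one in the Paley--Wiener criterion for causal filters \cite{pw}, but we use no Fourier analysis.

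\subsection{System Model}

We take the traffic model of \cite{gr} and leave the code, the placement and the scheduler free. There are $L\ge k$ servers and $I$ files. A file is a string of $k$ symbols from a finite alphabet. A \emph{chunk} is one symbol, computed as an arbitrary function of all the files, and is stored on one server. A layout has \emph{redundancy at most $d$} if it has at most $dkI$ chunks.

A server reads one chunk at a time and completes every read that it starts. Each read is made for a single request that has already arrived. Read durations are iid copies of $X>0$. Each is independent of the arrival process and of everything that precedes the read. The mean read time is our time unit, so $\E X=1$; dividing our times by $k$ gives those of \cite{gr}. Throughout, $\mu=\E X^2<\infty$. The residual service time $X_e$ has density $\PP(X>x)$.

Requests arrive as a Poisson process of rate $\lambda L/k$, and each asks for a uniformly random file. We write $\eps=1-\lambda\in(0,1)$. A request finishes when the chunks read for it determine its file, and its latency is the time from arrival to finish. The scheduler is any causal rule that does not depend on the file contents. It may be centralized and randomized, and it may delay requests, leave servers idle and issue redundant reads.

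The system starts empty. Let $p_Z(t)$ be the expected number of requests that arrive in $[0,Z]$ and have latency above $t$, divided by $\lambda LZ/k$. The \emph{latency tail} is
\[
\bar F(t)=\limsup_{Z\to\infty}p_Z(t).
\]
A function called $\varphi$ is always finite, nonnegative and nondecreasing on $[0,\infty)$. Logarithms are natural. Positive constants $c,C$ may change from line to line, but never depend on $L$, $I$, $\lambda$ or $t$.

\section{Latency of an Arbitrary Coded System}

Call a chunk an \emph{own chunk} of a file if it is a nonconstant function of that file alone. The proofs of all theorems and lemmas are in the Appendix.

\begin{theorem}\label{thm:conv}
Every system with redundancy at most $d$ satisfies the following.
\begin{enumerate}
\item[(a)] With $C_*=8d^2+8d+2d\mu+1+\log(4(k+1+d))$,
\begin{equation}\label{eq:conv}
\int_1^\infty\log\Big(\frac1{1-\lambda+\bar F(t)}\Big)\frac{dt}{t^2}\le C_* .
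\end{equation}
\item[(b)] If no file has more than $n$ own chunks, then $\int_0^t\bar F(v)\,dv\ge c\log t-C$ for $1\le t\le1/\eps$, where $c,C$ depend only on $n,k,d,\mu$.
\item[(c)] If $\lambda\ge1/2$, then $\bar F(t)\ge c\,\eps\, e^{-C\eps L(t+\mu)/k}$ for all $t\ge0$, with absolute constants $c,C$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (b) applies whenever all files use one fixed $(n,k)$ code, as in \cite{lrs,gr}. Such systems admit no integrable tail bound that is uniform in the load, whatever the scheduler. Part (c) is the cost of finite total capacity, and it holds even if every server stores everything.
\end{remark}

\section{Latency of a Split-and-Replicate System}\label{sec:ach}

We say that $X$ has an exponential moment if $\E e^{\beta X}<\infty$ for some $\beta>0$. This is the class called sub-exponential in \cite[Definition 1]{gr}. It contains the exponential, shifted exponential and deterministic laws.

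\begin{theorem}\label{thm:ach}
Let $X$ have an exponential moment, and fix $k\ge1$ and $d>1$. There is $c_0>0$ such that for every $\tau\ge1$ there are $C,c>0$ with the following property. Suppose that $k$ divides $L$, that $I\ge CL\log(2L)$, and that
\begin{equation}\label{eq:budget}
\int_\tau^\infty\min\{\varphi(t),\log L\}\,\frac{dt}{t^2}\le c_0 .
\end{equation}
Then there is a split-and-replicate layout of redundancy at most $d$ on which, for every $\lambda<1$, a scheduler making exactly $k$ reads per request achieves
\[
\bar F(t)\le Ce^{-\varphi(t)}+Ce^{-c\min\{1,\,L(1-\lambda)\}\,t}\qquad(t\ge0).
\]
\end{theorem}

When $L(1-\lambda)\le1$, the exponent of the second term has the best possible order, by Theorem~\ref{thm:conv}(c).

We divide the servers into $k$ groups of $\ell=L/k$. Group $i$ stores copies of the $i$-th symbol of each file, and every request is forked to all groups. The groups are operated separately, and a union bound over them costs a factor $k$. We therefore describe one group, in which requests arrive at rate $\lambda\ell$ and need one read each. We may assume $\lambda\ge1/2$, since otherwise the scheduler adds independent fictitious requests to raise the load to $1/2$. A fictitious read is an idle period distributed as $X$.

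\subsection{Choice of Parameters}

Fix an absolute constant $\Delta\ge1$ with the following property. For every $\ell$ there is a multigraph on $\ell$ vertices, with maximum degree at most $\Delta$, in which at least $\min\{|U|,\ell-|U|\}$ edges leave each vertex set $U$. Bounded-degree expanders with repeated edges provide this \cite{hlw}. Put $\gamma=\min\{d-1,1\}/(20\Delta)$.

Let $S^\circ(t)$ count the points in $[0,t]$ of a renewal process with gaps $X$ and a point at $0$. Let $A^\circ$ be an independent Poisson process of rate $1+2\gamma$, and let $M^\circ=\sup_{t\ge0}(S^\circ(t)-A^\circ(t))$. Then $M^\circ-1$ is the maximum of a random walk whose steps are at most $1$ and have mean $-2\gamma$. So we can fix $\theta\in(0,1]$ with $\E e^{\theta M^\circ}<\infty$. Put
\[
B=1+\log(1+\E e^{\theta M^\circ}),\qquad \kappa=\frac2\theta\log\E e^{2\theta S^\circ(1)},\qquad \theta'=1-e^{-\theta},\qquad c_0=\frac{\theta'\gamma}{400}.
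\]
Here $\kappa$ is finite because $X>0$. Enlarging $\tau$ preserves (\ref{eq:budget}), so we assume
\begin{equation}\label{eq:tau}
\tau\ge\frac8\theta,\qquad \frac2{\theta'}\Big(\frac{2B+1}\tau+\frac{96}{\sqrt\tau}\Big)\le\frac\gamma4 .
\end{equation}
Let $\psi(t)=\min\{\varphi(t)+\sqrt t,\log\ell\}$ and $\tau_j=2^j\tau$. Put $D_0=D_1=1$. For $j\ge2$, let $D_j$ be the least power of two that is at least $e^{\psi(6\tau_{j+1})}$. Let $J$ be the least $j\ge1$ with $D_j\ge\ell$, and define
\begin{equation}\label{eq:s}
s_j=\frac{2\,(2B+1+\psi(24\tau_j))}{\theta'\tau_j},\qquad1\le j\le J .
\end{equation}

\subsection{Layout}

For $0\le j\le J$, cut the servers into consecutive \emph{level-$j$ blocks} of size $D_j$, the last one possibly shorter. For $j\ge1$, each level-$j$ block receives its own set of $\lceil s_jI/\ell\rceil$ \emph{level-$j$ files}. These are copied to every server of the block.

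The remaining $I_b$ files are \emph{base files}. Each edge of the expander receives $\lceil15\gamma I/\ell\rceil$ of them, stored at both of its ends. All other base files have one copy. They are placed so that each server holds $I_b/\ell$ base files up to an error of one, where a file with two copies counts as one half at each end.

The scheduler will hold a level-$j$ request for a time at most $2\sigma_j$. Here
\[
\sigma_j=\max\{\tau_j,u\tau\}\qquad(0\le j\le J),
\]
and $u$ is the least power of two with $u\ge\max\{1,1/(\eps\ell)\}$. For a random request, let $Y=2\sigma_j$ if it asks for a level-$j$ file, and $Y=0$ if it asks for a base file.

\begin{lemma}\label{lem:layout}
If $I\ge C\ell\log(2\ell)$, the layout exists and has the following properties.
\begin{enumerate}
\item[(i)] Its redundancy is at most $d$. Also $\sum_js_j\le\gamma/2$, and the level-$j$ requests of a block arrive at a rate in $[s_j/2,2s_j]$.
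\item[(ii)] For any numbers $a_y\in[1-2\gamma,1+2\gamma]$, some randomized rule sends each base file to a server that stores it, so that a uniformly random base file goes to server $y$ with probability $a_y/\sum_xa_x$.
\item[(iii)] $\PP(Y>t/3)\le e^{-\varphi(t)-\sqrt t}$ for $t\ge24u\tau$. In particular, $\E Y\le Cu$.
\end{enumerate}
\end{lemma}

\subsection{Reserve Scheduling Policy}

Server $y$ has a first-come first-served local queue, in which $Q_y$ reads are waiting. Put $K=\lceil\kappa\sigma_0\rceil$. Let $a_y=1+2\gamma$ when $Q_y<K$, and $a_y=1-2\gamma$ otherwise.

\emph{Base requests} join one central first-come first-served buffer. At intensity $\sum_ya_y$, the scheduler pulls the first request from the buffer and sends it to a local queue by the rule of Lemma~\ref{lem:layout}(ii). If the buffer is empty, it uses a fictitious request for a uniformly random base file.

\emph{Level-$j$ requests} are held in reserve. Cut time into \emph{level-$j$ frames} $[i\sigma_j,(i+1)\sigma_j)$. The level-$j$ requests of a block that arrive in one frame form its \emph{stock} for the next frame. Each is also addressed, on arrival, to a uniformly random server of its block. If its read has not started by its \emph{deadline}, $2\sigma_j$ after arrival, it joins that server's local queue. At time $0$ the reserves contain fictitious requests, as if their arrival streams had always been running.

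\emph{Servers} start a real or fictitious read as soon as the previous one ends. We call these starting times \emph{slots}. An initial delay distributed as $X_e$ makes the slots of the servers independent stationary renewal processes. At a slot, the server takes the head of its local queue. If that queue is empty, it takes a request from the nonempty stock of lowest level among its blocks. If those stocks are all empty, the slot is \emph{wasted} and a fictitious read fills it.

The buffer order ignores file identities, so each pulled file is uniform and independent of the history of the local queues and of the arrival times. Pulls therefore reach server $y$ at intensity $a_y$. Hence we obtain a process with the same law by giving each server two independent Poisson clocks. A \emph{steady} clock of rate $1-2\gamma$ always triggers a pull to $y$. A \emph{boost} clock of rate $4\gamma$ does so only when $Q_y<K$. We use this construction, with clocks, slots and arrivals mutually independent and extended to negative times. In it, the pull times do not depend on the arrivals of base requests.

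\subsection{Analysis of the Policy}

Lemmas~\ref{lem:layout}, \ref{lem:waste} and~\ref{lem:local} need no exponential moment.

\begin{lemma}\label{lem:waste}
The number $W$ of slots wasted in any $n$ given level-$J$ frames satisfies $\E e^{\theta W}\le e^n$.
\end{lemma}

Let $V=\sum_{i=1}^GX_e^{(i)}+\sum_{i=1}^{K+1}X^{(i)}$, where all the variables are independent and $\PP(G>g)=(1-\gamma)^g$ for integers $g\ge0$.

\begin{lemma}\label{lem:local}
There are iid stationary queues $\hat Q_y$, each with Poisson input of rate $1-\gamma$ and served at the slots of $y$, such that $Q_y\le K+\hat Q_y$ at all times. Consider any stream of clock ticks or deadlines at $y$, of rate $\nu$. The expected number of reads that enter the local queue from this stream in $[0,Z]$, and finish more than $t$ after entering, is at most $\nu Z\,\PP(V>t)$.
\end{lemma}

\begin{lemma}\label{lem:buffer}
Let $H(z)$ be the number of requests in the central buffer at time $z$.
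\begin{enumerate}
\item[(i)] If $X$ has an exponential moment, then $\PP(H(z)>Cu\ell+x)\le Ce^{-c\eps x}$ for all $z,x\ge0$.
\item[(ii)] Assuming only $\mu<\infty$, there is $C_1$, independent of $\lambda$, such that $\sup_z\PP(H(z)>C_1\ell)\to0$ as $\ell\to\infty$ for each fixed $\lambda$.
\item[(iii)] A base request stays in the buffer longer than $t$ with probability at most $\sup_z\PP(H(z)\ge\ell t/8)+e^{-c\ell t}$.
\end{enumerate}
\end{lemma}

\section{Attainable Latency Tails}

In this section $X$ has an exponential moment, and $k\ge1$ and $d>1$ are fixed.

\begin{corollary}[Integral test]\label{cor:test}
The following are equivalent.
\begin{enumerate}
\item[(i)] There is $C$ such that, for every $\lambda<1$, some system of redundancy at most $d$ and load $\lambda$ has $\bar F(t)\le Ce^{-\varphi(t)}$ for all $t$.
\item[(ii)] $\int_1^\infty\varphi(t)t^{-2}dt<\infty$.
\end{enumerate}
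Under (ii), whenever $k$ divides $L$ and $I\ge CL\log(2L)$, a single split-and-replicate layout attains this bound for all $\lambda\le1-1/L$.
\end{corollary}

\begin{IEEEproof}
Under (i), inequality (\ref{eq:conv}) gives $\int_1^\infty-\log(\eps+Ce^{-\varphi(t)})\,t^{-2}dt\le C_*$ for every $\eps$. Letting $\eps\downarrow0$ gives (ii) by monotone convergence. Under (ii), condition (\ref{eq:budget}) holds for all $L$ once $\tau$ is large. Also $\varphi(t)/t\le\int_t^\infty\varphi(v)v^{-2}dv\to0$. So for $L\eps\ge1$, the second term in Theorem~\ref{thm:ach} is at most a constant times the first.
\end{IEEEproof}

\begin{corollary}[Exponential tails]\label{cor:loglog}
Let $b^*(\lambda)$ be the infimum of the $b\ge1$ for which some system of redundancy at most $d$ and load $\lambda$ has $\bar F(t)\le2e^{-t/b}$ for all $t$. Then $b^*(\lambda)=\Theta(\log\log\frac1{1-\lambda})$ as $\lambda\to1$.
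\end{corollary}

\begin{IEEEproof}
For such a system, the logarithm in (\ref{eq:conv}) is at least $\min\{t/b,\log(1/\eps)\}-\log3$. The minimum equals $t/b$ on $[1,\log(1/\eps)]$, so $b^{-1}\log\log(1/\eps)\le C_*+\log3$.

Conversely, take $L=k\lceil1/\eps\rceil$, $\tau=1$ and $\varphi(t)=\alpha t$, with $\alpha=c/\log\log(1/\eps)$. The integral in (\ref{eq:budget}) equals $\alpha(1+\log(\alpha^{-1}\log L))$, which is at most $c_0$ when $c$ and $\eps$ are small. Theorem~\ref{thm:ach} then gives $\bar F(t)\le\min\{1,Ce^{-\alpha t}\}\le2e^{-\alpha t/C'}$.
\end{IEEEproof}

\begin{remark}
For a fixed $(n,k)$ code, Theorem~\ref{thm:conv}(b) forces $b=\Omega(\log\frac1{1-\lambda})$. Storing equally popular files unequally is therefore essential. Coding is not, since split-and-replicate attains every $\varphi$ that any code can attain. Parity chunks kept for fault tolerance may be added to our layout and ignored by the scheduler.
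\end{remark}

\section{Tail Latency with Heavy-tailed Service Time}

Now suppose that $X_e$ is subexponential in the heavy-tail sense: $\PP(X_e+X_e'>t)\sim2\PP(X_e>t)$ for an independent copy $X_e'$. The waiting time tail of an M/G/1 queue is then asymptotic to $\frac\lambda{1-\lambda}\PP(X_e>t)$ \cite{fkz}. Our test decides whether redundancy can remove the dependence on the load.

\begin{theorem}\label{thm:heavy}
Let $\mu<\infty$, let $X_e$ be subexponential, and fix $k\ge1$ and $d>1$. Put $\varphi(t)=-\log\PP(X_e>t)$. If (\ref{eq:test}) holds, there is $C$ such that the systems of Section~\ref{sec:ach}, with $k$ dividing $L$ and $I\ge CL\log(2L)$, satisfy
\begin{equation}\label{eq:heavy}
\limsup_{L\to\infty}\bar F(t)\le C\,\PP(X_e>t)\qquad\text{for all }\lambda<1\text{ and }t\ge0 .
\end{equation}
If (\ref{eq:test}) fails, no family of systems with redundancy at most $d$ satisfies (\ref{eq:heavy}) for any $C$.
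\end{theorem}

\begin{remark}
The test holds for Weibull laws with shape below $1$, for lognormal laws, and for Pareto laws with index above $2$.
\end{remark}

\section{Conclusion and Future Work}

For service times with an exponential moment, one integral decides which tail guarantees a storage system can keep at all loads. The answer does not depend on the redundancy $d>1$, on $k$, or on the service law. Our scheduler is centralized and uses the service law and the load, and we have not optimized its constants. It remains open whether a distributed scheduler can do as well. It is also open how the answer changes when reads can be cancelled in progress or shared between requests.

\section*{APPENDIX}

We use Wald's identity and three standard facts \cite{asm}. First, $\E S^\circ(z)\le z+\mu$ (Lorden's inequality). Second, if the steps $\xi$ of a random walk satisfy $\E e^{\alpha\xi}\le1$ for some $\alpha>0$, its maximum exceeds $x$ with probability at most $e^{-\alpha x}$ (Lundberg's inequality). Third, the maximum has finite mean if the steps have negative mean and finite variance.

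\section{Arbitrary Coded Systems}

\subsection{Proof of Theorem~\ref{thm:conv}(a) and (b)}

Fewer than $k$ chunks cannot determine a file. If exactly $k$ do, the decoding map is a surjection between sets of equal size, hence a bijection. All $k$ are then own chunks of that file. Let file $f$ have $kr_f$ own chunks. No chunk is an own chunk of two files, so the average of $r_f$ is at most $d$.

Fix $t\ge1$ and a horizon $Z$, and put $p=p_Z(t)$. Terms $o(1)$ refer to $Z\to\infty$. Let $\E_Z$ denote the expected sum over the requests arriving in $[0,Z]$, divided by $\lambda LZ/k$. Write $T$ for the latency of a request and $r$ for the value $r_f$ of its file, so that $\E_Zr\le d$. Given a cutoff $\omega$, let $q$ be the fraction of files with $r_f>\omega$. Then $q\le d/\omega$.

\emph{Step 1: marks.} When a request with $r\le\omega$ arrives in $[0,Z]$, it puts a mark on each own chunk of its file. The mark is removed when that chunk starts to be read for the request, when the request finishes, or when its age exceeds $t$, whichever happens first. In the first case we call the read \emph{marked}.

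Let $R_y$ be the number of marks at server $y$. Let $\rho_y$ be the remaining duration of its current read if that read is marked, and $0$ otherwise. Let $\bar R$ and $\eta$ be the expected averages of $R_y$ and of $\mathbf 1\{\rho_y=0\}$, over all servers and over $[0,Z+t]$. Counting marks by request gives
\begin{equation}\label{eq:R}
\bar R\le\E_Z[\,r\min\{T,t\};\ r\le\omega\,].
\end{equation}

\emph{Step 2: most of the time is spent on marked reads.} By Lorden's inequality, the expected number of reads started by time $Z+t$ is at most $LZ(1+o(1))$. Each request with $T\le t$ uses at least $k$ of them, which accounts for $\lambda LZ(1-p)$ reads. So the expected number of these requests that use more than $k$ reads is at most $LZ(\eps+p+o(1))$. Every other request with $T\le t$ and $r\le\omega$ has $k$ marked reads. The expected number of marked reads is therefore at least
\[
LZ\,[\lambda(1-p-q)-k(\eps+p)-o(1)].
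\]
Whether a read is marked is known when it starts. By Wald's identity, their expected total duration equals their expected number. The part that lies beyond time $Z+t$ has expectation $O(\sqrt Z)$, because at each server it is at most the square root of the sum of the squared durations. Hence
\begin{equation}\label{eq:eta}
\eta\le(k+1)(\eps+p)+q+o(1).
\end{equation}
Wald's identity also shows that the expected time average of each $\rho_y$ is at most $\mu/2+o(1)$.

\emph{Step 3: this requires many marks.} At least half of the servers store at most $2dkI/L$ chunks. At such a server $y$, requests that leave a mark arrive at rate at most $2d$. Consider $\Phi_y=e^{-4d(R_y+\rho_y)}\in(0,1]$. It changes in four ways:
\begin{itemize}
\item While $\rho_y>0$, it grows at rate $4d\,\Phi_y$.
\item The start of a marked read multiplies it by $e^{-4d(X-1)}$, whose mean is at least $1$ by Jensen's inequality.
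\item Any other removal of a mark increases it.
\item An arrival that leaves marks decreases it by at most $\Phi_y$.
\end{itemize}
Taking expectations,
\[
1\ge\E\int_0^{Z+t}\big(4d\,\Phi_y-4d\,\mathbf 1\{\rho_y=0\}-2d\,\Phi_y\big)\,dv .
\]
Average this over the servers under consideration. Their averages of $\mathbf 1\{\rho_y=0\}$ and $R_y$ are at most $2\eta$ and $2\bar R$. So their average of $\Phi_y$ is at most $4\eta+o(1)$, and Jensen's inequality gives
\begin{equation}\label{eq:key}
4\eta+o(1)\ge\exp(-8d\bar R-2d\mu).
\end{equation}

\emph{Part (a).} Take $\omega=1/(t(\eps+p))$, and let $m_Z(t)=\E_Z[rT;\,T\le t]$. By (\ref{eq:R}), $\bar R\le m_Z(t)+\omega tp\le m_Z(t)+1$. By (\ref{eq:eta}), $\eta\le(k+1+d)\,t\,(\eps+p)+o(1)$. Let $Z\to\infty$ in (\ref{eq:key}) along a sequence that attains $\liminf_Zm_Z(t)$. This gives
\[
\log\frac1{\eps+\bar F(t)}\le8d\liminf_{Z\to\infty}m_Z(t)+8d+2d\mu+\log(4(k+1+d)t).
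\]
For every $Z$, Fubini's theorem gives $\int_0^\infty m_Z(t)t^{-2}dt\le\E_Zr\le d$. Integrating the last display against $t^{-2}dt$ on $[1,\infty)$ and using Fatou's lemma proves (\ref{eq:conv}).

\emph{Part (b).} Take $\omega=n/k$, so that $q=0$, and let $m=\int_0^tp_Z(v)\,dv$. Then $\bar R\le nm/k$ and $\eps+p\le(1+m)/t$. Using $\log(1+m)\le m$ in (\ref{eq:key}), we get
\[
\log t\le(1+8dn/k)\,m+2d\mu+\log(4(k+1))+o(1).
\]
Since $\limsup_Zm\le\int_0^t\bar F(v)\,dv$, the claim follows.

\subsection{Proof of Theorem~\ref{thm:conv}(c)}

Cut time into windows of length $w=2(t+\mu)/\eps$. The number of arrivals in a window is Poisson with mean $m=\lambda Lw/k\ge1$. Such a variable is at least $(1+\delta)m$ with probability at least $ce^{-C\delta^2m}$, for $0\le\delta\le2$. Taking $\delta=2\eps/\lambda$, a window has at least $(1+\eps)Lw/k$ arrivals with probability at least $ce^{-C\eps L(t+\mu)/k}$.

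Now condition on the whole arrival process. By Lorden's inequality, the expected number of reads that start in the window or within time $t$ after it is at most $L(w+t+\mu)=(1+\eps/2)Lw$. So on the above event, the expected number of the window's requests with latency above $t$ is at least $\eps Lw/(2k)$. Summing over windows proves the claim.

\section{Split-and-Replicate System}

\subsection{Proof of Lemma~\ref{lem:layout}}

(i) Since $\psi$ is nondecreasing,
\[
\sum_j\frac{\psi(24\tau_j)}{\tau_j}\le48\int_\tau^\infty\frac{\psi(t)}{t^2}\,dt\le48\Big(c_0+\frac2{\sqrt\tau}\Big).
\]
With (\ref{eq:tau}) and the value of $c_0$, this gives $\sum_js_j\le\gamma/2$.

If $3\le j\le J$, then $e^{\psi(6\tau_j)}\le D_{j-1}<\ell$. The minimum defining $\psi(6\tau_j)$ is then its first term, so
\begin{equation}\label{eq:D}
\psi(6\tau_j)=\varphi(6\tau_j)+\sqrt{6\tau_j}\le\log D_{j-1}<\log\ell .
\end{equation}
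Hence $s_j\ge\tau_j^{-1/2}\ge1/\log\ell$ for these $j$, while $s_j\ge1/\tau$ for $j\le2$. For large $C$ we therefore have $s_jI/\ell\ge1$ and $\gamma I/\ell\ge2$. A block then has between $s_jI/\ell$ and $2s_jI/\ell$ level-$j$ files. Each file is requested at rate $\lambda\ell/I$, which gives the stated rates.

The files of all levels have at most $2I\sum_js_j\le\gamma I$ copies in total, so $I_b\ge(1-\gamma)I$. An edge has at most $16\gamma I/\ell$ files. Edges thus contribute at most $8\Delta\gamma I/\ell<I_b/\ell$ to the count at any server, and the single copies can be placed as required. The total number of copies is at most $(1+8\Delta\gamma+\gamma)I\le dI$.

(ii) Let $\pi_y=a_y/\sum_xa_x$. Let $\pi'_y$ be the share of the base files held by $y$, with the convention on halves. Both are probability vectors, with $|\pi_y-1/\ell|\le5\gamma/\ell$ and $|\pi'_y-1/\ell|\le1/I_b\le\gamma/\ell$. For a server set $U$, put $h=\min\{|U|,\ell-|U|\}$. Then $|\pi(U)-\pi'(U)|\le6\gamma h/\ell$. At least $h$ edges leave $U$, so the fraction of base files with all copies in $U$ is at most
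\[
\pi'(U)-\frac{15\gamma h}{2\ell}\le\pi(U).
\]
This is Hall's condition for a fractional assignment with marginal $\pi$. The rule exists by the max-flow min-cut theorem.

(iii) Let $t\ge24u\tau$ and $2\sigma_j>t/3$. Then $\sigma_j=\tau_j$, $j\ge3$ and $6\tau_j>t$. There are at most $2\ell/D_{j-1}$ level-$j$ blocks, so the fraction of files of level $j$ is at most $4s_j/D_{j-1}$. By (\ref{eq:D}), this is at most $4s_je^{-\varphi(t)-\sqrt t}$. Sum over $j$.

\subsection{Proof of Lemma~\ref{lem:waste}}

A \emph{level-$j$ cell} is a level-$j$ block together with a level-$j$ frame. For $j\ge1$, it is a disjoint union of at most $2D_j$ cells of level $j-1$, its children. For a level-$j$ cell $e$, let $O(e)$ count its slots at which the local queue and the stocks of levels $1,\dots,j$ are all empty. If $N(e)$ is the initial size of the cell's stock, then
\begin{equation}\label{eq:rec}
O(e)=\Big(\sum_{e'\text{ child of }e}O(e')-N(e)\Big)^+\qquad(j\ge1).
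\end{equation}
The $N(e)$ are independent Poisson variables, independent of the clocks and slots. At level $j$ their means are at least $s_j\tau_j/2$.

\emph{Level $0$.} Here a cell has one server. Let $S(v)$ and $A(v)$ count its slots and the ticks of both its clocks, from the start of the frame to time $v$. Let $S$ be the number of slots in the whole frame. Define $\bar O(e)=S$ if $S>K$, and otherwise $\bar O(e)=\max_v(S(v)-A(v))^+$, with $v$ ranging over the frame.

We claim that $O(e)\le\bar O(e)$. Suppose $S\le K$, and let $v$ be the last slot in the frame that finds the queue empty. The queue cannot have had length $K$ or more earlier in the frame, since that would require more than $K$ slots. So every tick in the frame before $v$ added a read, and all these reads started before $v$. Thus $S(v)\ge A(v)+O(e)$, which proves the claim.

Given the server's clocks and slots before the frame, its slot count is dominated by a fresh copy of $S^\circ$. Splitting the frame into unit intervals gives $\E e^{2\theta S^\circ(\sigma_0)}\le e^{\theta\kappa\sigma_0}\le e^{\theta K}$. The conditional mean of $e^{\theta\bar O(e)}$ is therefore at most
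\[
\E e^{\theta M^\circ}+e^{-\theta K}\E e^{2\theta S^\circ(\sigma_0)}\le e^B .
\]

\emph{Induction.} Define $\bar O$ at higher levels by the recursion (\ref{eq:rec}), so that $O\le\bar O$ everywhere. We show that, for every finite set $U$ of level-$j$ cells,
\begin{equation}\label{eq:joint}
\E\exp\Big(\theta\sum_{e\in U}\bar O(e)\Big)\le e^{\delta_j|U|},\qquad\delta_0=B,\quad\delta_j=1/D_{j+1}\ \ (j\ge1).
\end{equation}
For $j=0$, this follows by conditioning frame after frame, since different servers have independent clocks and slots. For $j\ge1$, use
\[
e^{\theta\bar O(e)}\le1+\exp\Big(\theta\sum_{e'\text{ child of }e}\bar O(e')-\theta N(e)\Big)
\]
and expand the product over $U$. Distinct cells have disjoint sets of children, and the level-$j$ stocks are independent of $\bar O$ at level $j-1$. So the left side of (\ref{eq:joint}) is at most
\[
\big(1+\exp(2D_j\delta_{j-1}-\theta's_j\tau_j/2)\big)^{|U|}.
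\]
Now $2D_j\delta_{j-1}\le2B$. By (\ref{eq:s}), $\theta's_j\tau_j/2=2B+1+\psi(6\tau_{j+2})\ge2B+\log D_{j+1}$. This proves (\ref{eq:joint}).

At level $J$ there is one block, $O$ counts the wasted slots, and $\delta_J\le1$. The lemma follows.

\subsection{Proof of Lemma~\ref{lem:local}}

Consider the deadlines of all requests addressed to $y$, whether or not those requests are read earlier. They form a Poisson process of rate at most $2\sum_js_j\le\gamma$, independently for different $y$. Feed $\hat Q_y$ with these deadlines, the steady ticks, and extra independent points that bring the rate to $1-\gamma$. Each slot of $y$ lowers $\hat Q_y$ by one if it is positive. Take the stationary version. The inequality $Q_y\le K+\hat Q_y$ holds at time $0$. Every event preserves it, because a boost tick acts only when $Q_y<K$.

A read that enters at time $z$ therefore finishes by the $(\hat Q_y(z-)+K+2)$-th slot after $z$. The time to the $(\hat Q_y(z-)+1)$-th slot is the waiting time in an M/G/1 queue of load $1-\gamma$ with multiple vacations distributed as $X$. In steady state, this is the ordinary M/G/1 waiting time plus an independent $X_e$ \cite{fc}. By the Pollaczek--Khinchine formula, it is distributed as $\sum_{i\le G}X_e^{(i)}$. The next $K+1$ gaps are independent of it. So the bound has the law of $V$ at any fixed time. The claim follows from Mecke's formula for Poisson processes.

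By the distributional form of Little's law, $\hat Q_y$ is distributed as the number of points of a rate $1-\gamma$ Poisson process in an independent waiting time. It therefore has a finite mean, and it has an exponential moment if $X$ does.

\subsection{Proof of Lemma~\ref{lem:buffer}}

Fix $z$. Let $S(v)$ and $W(v)$ count all slots and all wasted slots of the group in $(z-v,z]$. A slot that is not wasted serves one of three kinds of read: one that was in a local queue at time $z-v$, one pulled after that time, or a level-$j$ request that arrived in $(z-v-2\sigma_j,z]$.

The number of requests of the last kind, plus the number of base arrivals in $(z-v,z]$, can be written as $N_0+A(v)$. Here $N_0$ is Poisson with mean $\lambda\ell\,\E Y\le Cu\ell$, and $A$ is a Poisson process of rate $\lambda\ell$. Also, $H(z)$ is the supremum over $v\le z$ of base arrivals minus pulls in $(z-v,z]$. With Lemma~\ref{lem:local}, this gives
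\[
H(z)\le N_0+K\ell+\sup_v\Big[A(v)-S(v)+W(v)+\sum_y\hat Q_y(z-v)\Big].
\]

Let $\zeta_y$ be the time since the last slot of $y$ before $z$. These are iid copies of $X_e$. Go backward from $z$, and at each slot met reveal the gap that precedes it. The revealed gaps $X_1,X_2,\dots$ are iid copies of $X$, and $\ell v\le\sum_y\zeta_y+\sum_{i\le S(v)}X_i$. Consequently
\begin{equation}\label{eq:H}
H(z)\le N_0+K\ell+\sum_y\zeta_y+M_1+M_2+M_3+M_4,
\end{equation}
where
\begin{align*}
M_1&=\max_{n\ge0}\sum_{i\le n}\big((1-\eps/4)X_i-1\big),&M_2&=\sup_v\big[A(v)-(1-3\eps/4)\ell v\big],\\
M_3&=\sup_v\big[W(v)-\eps\ell v/4\big],&M_4&=\sup_v\Big[\sum_y\hat Q_y(z-v)-\eps\ell v/4\Big].
\end{align*}

If $n\sigma_J\le v<(n+1)\sigma_J$, the interval $(z-v,z]$ lies in $n+2$ fixed level-$J$ frames. Also $\theta\eps\ell\sigma_J/4\ge\theta\tau/4\ge2$, by the choice of $u$ and (\ref{eq:tau}). Lemma~\ref{lem:waste} and Markov's inequality give
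\begin{equation}\label{eq:M3}
\PP(M_3>x)\le\sum_{n\ge0}e^{n+2-2n-\theta x}\le Ce^{-\theta x}.
\end{equation}

(i) For small $\alpha>0$, we have $\E e^{\alpha((1-\eps/4)X-1)}\le e^{-\alpha\eps/4+C\alpha^2}$. Lundberg's inequality with $\alpha=c\eps$ gives $\PP(M_1>x)\le e^{-c\eps x}$. The same bound holds for $M_2$, by the exponential martingale of the Poisson process.

For $n\le v\le n+1$, $\hat Q_y(z-v)$ is at most $\hat Q_y(z-n-1)$ plus the input during one unit of time. These bounds are iid over $y$ and have an exponential moment. So, for some fixed $\alpha>0$,
\[
\PP(M_4>x)\le\sum_{n\ge0}e^{C\ell-\alpha x-\alpha\eps\ell n/4}\le Cu\,e^{C\ell-\alpha x}.
\]
Finally, $K\le Cu$, and a Chernoff bound shows that $N_0+\sum_y\zeta_y$ exceeds $Cu\ell+x$ with probability at most $e^{-cx}$. Now (i) follows from (\ref{eq:H}).

(ii) Fix $\lambda$. For large $\ell$ we have $u=1$. By the law of large numbers, the first three terms of (\ref{eq:H}) sum to at most $C\ell$ with probability tending to one. The variables $M_1$ and $M_2$ are finite, with laws that do not depend on $\ell$ or $z$. The variable $M_3$ satisfies (\ref{eq:M3}).

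It remains to bound $M_4$, whose law does not depend on $z$. Let $\Gamma_y(v)$ be the input to $\hat Q_y$ minus the number of slots of $y$, over $(z-v,z]$. Put
\[
\delta=\min\{\gamma,\eps/16\},\qquad \xi_y=2\sup_{v\ge0}\big(|\Gamma_y(v)+\gamma v|-\delta v\big).
\]
The $\xi_y$ are iid. They are integrable, because each is bounded by a constant multiple of the sum of $1+\zeta_y$ and of maxima of random walks with negative drift and finite variance. Moreover,
\[
\hat Q_y(z-v)=\sup_{w\ge v}\,(\Gamma_y(w)-\Gamma_y(v))\le\xi_y+\eps v/8 .
\]
With probability tending to one, $\sum_y\xi_y\le(\E\xi_1+1)\ell$. The bracket in $M_4$ is then nonpositive for all $v\ge8(\E\xi_1+1)/\eps$. The remaining values of $v$ lie in a fixed number of unit intervals. Applying the law of large numbers on each of them gives $M_4\le(\E\hat Q_1+2)\ell$ with probability tending to one. This constant does not depend on $\lambda$.

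(iii) Suppose a request that arrives at time $z$ is still in the buffer at time $z+t$. Then so are all base requests that arrived in $(z,z+t]$. Removing the tagged request leaves the pull times unchanged and lowers the buffer content by at most one. By Mecke's formula, the probability in question is at most the probability that $H(z+t)$ is at least the number of base arrivals in $(z,z+t]$. That number is Poisson with mean at least $\ell t/4$, so it is below $\ell t/8$ with probability at most $e^{-c\ell t}$.

\subsection{Proof of Theorem~\ref{thm:ach}}

A request spends time in at most three stages: in reserve, in the central buffer, and at a server. If its latency exceeds $t$, one stage lasts longer than $t/3$. Let $t\ge C'u$, with $C'$ a large constant.
\begin{itemize}
\item By Lemma~\ref{lem:layout}(iii), the reserve stage contributes at most $e^{-\varphi(t)}$.
\item By Lemma~\ref{lem:buffer}(i) and (iii), the buffer stage contributes at most $Ce^{-c\eps\ell t}\le Ce^{-ct/u}$.
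\item Clock ticks and deadlines have total rate at most $2\ell$, and requests have rate at least $\ell/2$. By Lemma~\ref{lem:local}, the local queues contribute at most $4\PP(V>t/3)$. Requests read directly from a stock contribute at most $\PP(X>t/3)$. Both terms are at most $Ce^{CK-ct}$, which is at most $Ce^{-ct/2}$ because $K\le Cu$.
\end{itemize}
So each group has tail at most $e^{-\varphi(t)}+Ce^{-ct/u}$. After enlarging $C$, this also holds for $t<C'u$. Since $1/u\ge\frac1{2k}\min\{1,\eps L\}$, the union bound over the $k$ groups completes the proof.

\section{Heavy-tailed Service Time}

\subsection{Proof of Theorem~\ref{thm:heavy}}

Suppose (\ref{eq:test}) holds, and choose $\tau$ so that (\ref{eq:budget}) holds for all $L$. Fix $\lambda$ and let $L\to\infty$. Then $u=1$ eventually, so the law of $V$ depends on neither $L$ nor $\lambda$. By Lemma~\ref{lem:layout}(iii), $Y$ is stochastically dominated by a fixed variable $Y^*$ with $\PP(Y^*>t)\le Ce^{-\varphi(t)}=C\PP(X_e>t)$.

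By Lemma~\ref{lem:buffer}(ii) and (iii), the fraction of requests that stay in the buffer longer than $8C_1+1$ tends to zero. Apply Lemma~\ref{lem:local} to the clock ticks, and separately to the deadlines of each level. With independent summands, we obtain
\[
\limsup_{L\to\infty}\bar F(t)\le k\big[4\PP(V>t-8C_1-1)+\PP(Y^*+V>t)+\PP(Y^*+X>t)\big].
\]
We use two standard properties of a subexponential $X_e$ \cite{fkz}. A geometric sum of its copies has tail $O(\PP(X_e>t))$. Also, the class of nonnegative variables with tail $O(\PP(X_e>t))$ is closed under constant shifts and finite independent sums. This class contains $X$, because $\PP(X>t)\le\PP(X_e>t-1)$. It therefore contains $V$, $Y^*+V$ and $Y^*+X$, and (\ref{eq:heavy}) follows.

Conversely, suppose a family of systems satisfies (\ref{eq:heavy}). The logarithm in (\ref{eq:conv}) is at least $-\log2$, so Fatou's lemma applies as $L\to\infty$. It gives $\int_1^\infty-\log(\eps+Ce^{-\varphi(t)})\,t^{-2}dt\le C_*$ for every $\eps$. Letting $\eps\downarrow0$ gives (\ref{eq:test}).

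\end{document}
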